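# Sure screening for monotone index models with arbitrary covariate distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for model-free screening usually require marginal signal or a special covariate distribution. We ask how small a coefficient can be retained in a monotone single-index model when the link is unknown and the bounded covariates have an arbitrary distribution. The index is normalized in $\ell_1$, and need be neither sparse nor identifiable. We first propose PairScreen, an iterative procedure that compares subjects who are neighbors in a working index. It keeps $O(n^{1/2})$ covariates and finds coefficients of order $(\log p/n)^{1/4}$, even under covariate-dependent censoring. For a regression link of smoothness $\alpha\in[1,2]$, a second polynomial-time procedure finds coefficients of order $(\log p/n)^{\alpha/4}$. We prove matching lower bounds for procedures that evaluate polynomially many estimating equations and, up to a logarithm, for U-statistics of order up to nearly $n^{1/2}$. In contrast, an exhaustive search attains $(\log p/n)^{1/2}$ for every $\alpha$.

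Keywords: Estimating equations; Single-index model; Statistical-computational gap; Sure screening

## 1 Introduction

A screening procedure reduces $p$ covariates to a short list that should contain the important ones. The usual guarantee, which goes back to Fan and Lv (2008), covers signals of order $n^{-\kappa}$ with $\kappa<1/2$. Zhao and Li (2011) proved it for any U-statistic estimating equation evaluated at zero, provided that the important covariates have marginal signal. They also proposed an iterative version, which evaluates the equation along a boosting path.

One of their equations cannot be iterated. It is valid for every single-index model, but it contains the unknown conditional distribution function, which cancels at zero and not elsewhere. This raises two questions. Is there an iterative model-free screen that needs no marginal signal and works for every covariate distribution? If so, does it keep the range $\kappa<1/2$?

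The results we know of restrict the design. Zhu et al. (2011) assume a linearity condition. The main theorem of Gorst-Rasmussen and Scheike (2013) assumes linearity, marginal signal, and censoring that depends only on inactive covariates. Neykov, Lin and Liu (2016) recover the support for Gaussian covariates. The closest work is that of Dai et al. (2022), who estimate an $s$-sparse index with a monotone Lipschitz link at rate $s^{1/2}n^{-1/3}\log(np)$. They allow asymmetric designs, but need sparse eigenvalue bounds and identifiability of the index. Identifiability typically fails for discrete covariates such as genotypes.

In this paper we answer the first question affirmatively. Our procedure, PairScreen, covers $\kappa<1/4$ for every bounded design and allows censoring to depend on the covariates. For regression links of smoothness $\alpha\in[1,2]$, a second procedure covers $\kappa<\alpha/4$ without knowing $\alpha$. The design enters these guarantees only through the conditional variance of the covariate in question.

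We then show that the exponent $\alpha/4$ cannot be improved by any choice of estimating equations, in two senses made precise in Section 4. This holds even for pairwise independent binary covariates. Yet with unlimited computation the range is $\kappa<1/2$ for every $\alpha$. Earlier computational gaps for single-index models, such as that of Wang, Yang and Wang (2019), come from links with no linear trend under a Gaussian design. Our link has slope between $1/4$ and $3/4$ everywhere, and the gap comes from its interaction with the unknown design.

Several tools are borrowed. Alternating between a link and an index is the idea of Kalai and Sastry (2009) and Kakade et al. (2011). Our updates are those of Kivinen and Warmuth (1997), which Klivans and Meka (2017) used with a known link. Differencing neighbors appears in Yatchew (1997), and pairwise comparisons under covariate-dependent censoring in Khan and Tamer (2007). Balancing weights come from Zhang and Zhang (2014) and Athey, Imbens and Wager (2018). The lower bounds use the methods of Feldman et al. (2017) and Brennan et al. (2021), with aligned perturbations of the design and the regression function as in Robins et al. (2009).

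Section 2 presents PairScreen and Section 3 treats smooth links. Section 4 gives the limits of screening with and without computational restrictions. Section 5 is a discussion, and the proofs are in the Appendix.

## 2 PairScreen: iterative model-free screening

### 2.1 Method

Let $(\mathbf X_i,O_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,O)$. Here $O$ is the observed outcome and $\mathbf X=(X_1,\ldots,X_p)^T$ takes values in $\mathcal X\subseteq[-1,1]^p$. The true index is $Z=\mathbf X^T\boldsymbol\beta_0$. Its scale can be absorbed into the link, so we take $\|\boldsymbol\beta_0\|_1\le1$. Write
$$
\Lambda=\log(2np),\qquad \epsilon=(\Lambda/n)^{1/2},\qquad \sigma_j^2=\mathrm E\{\mathrm{var}(X_j\mid \mathbf X_{-j})\}.
$$
We assume throughout that $n\ge64$ and $\epsilon\le1/2$.

The model-free equation of Zhao and Li (2011) is
$$
\mathbf U(\boldsymbol\beta)=n^{-2}\sum_{i,k}\mathbf X_i\Big[I\{F_0(\tilde Y_i\mid\mathbf X_i^T\boldsymbol\beta)<F_0(\tilde Y_k\mid\mathbf X_k^T\boldsymbol\beta)\}-\tfrac12\Big],
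$$
where $F_0$ is the distribution function of the response $\tilde Y$ given the index. The reason $F_0$ cancels at $\boldsymbol\beta=\mathbf 0$ is that all subjects then share one index value. At any other $\boldsymbol\beta$, neighbors in the ordering of the $\mathbf X_i^T\boldsymbol\beta$ nearly share one. We therefore compare only neighbors.

Let $W(O_i,O_k)\in[-1,1]$ be a known comparison score, such as $\mathrm{sign}(\tilde Y_i-\tilde Y_k)$. Let $w(\mathbf x,\mathbf x')$ be its mean given $\mathbf X_i=\mathbf x$ and $\mathbf X_k=\mathbf x'$. For $\boldsymbol\Theta\in\mathbb R^p$, define a vector $\mathbf B(\boldsymbol\Theta)$ in the unit $\ell_1$ ball by
$$
B_j(\boldsymbol\Theta)=\sinh(\epsilon\Theta_j)\Big/\sum_{l=1}^p\cosh(\epsilon\Theta_l).
$$
PairScreen proceeds as follows.

1. Draw independent uniform variables $\xi_1,\ldots,\xi_n$ on $[0,1]$. Set $\boldsymbol\Theta^{(0)}=\mathbf 0$ and $T=\lfloor n/64\rfloor$.
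2. For $t=1,\ldots,T$:
   - (a) set $\boldsymbol\beta^{(t)}=\mathbf B(\boldsymbol\Theta^{(t-1)})$ and order the unused subjects by $V_i=\mathbf X_i^T\boldsymbol\beta^{(t)}+\epsilon\xi_i$;
   - (b) choose an unused subject $i$ uniformly at random and let $k$ be its successor, the successor of the last subject being the first;
   - (c) set $\boldsymbol\Theta^{(t)}=\boldsymbol\Theta^{(t-1)}+(\mathbf X_i-\mathbf X_k)W(O_i,O_k)$ and mark $i$ and $k$ as used.
3. Retain $\hat{\mathcal M}=\{j:T^{-1}\sum_t|\beta^{(t)}_j|\ge\epsilon/8\}$.

The procedure has no tuning parameters and its cost is linear in $p$. For continuous responses and the sign score, the first update has mean proportional to $\mathrm E\{\mathbf U(\mathbf 0)\}$, apart from the terms with $i=k$. The jitter $\epsilon\xi_i$ prevents a covariate with a negligible working coefficient from deciding which subjects are matched.

### 2.2 Examples

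We will need the comparison to favor the subject with the larger index. Writing $z=\mathbf x^T\boldsymbol\beta_0$ and $z'=\mathbf x'^T\boldsymbol\beta_0$, the requirement is
$$
(z-z')\,w(\mathbf x,\mathbf x')\ \ge\ \ell(z,z'):=(z-z')\{g(z)-g(z')\}\tag{1}
$$
for some nondecreasing $g$. If $|Y|\le1$ and $\mathrm E(Y\mid\mathbf X)$ is a nondecreasing function of $Z$, then $W=(Y_i-Y_k)/2$ satisfies (1), with $g$ equal to half that function.

Now let $\tilde Y$ be a continuous survival time whose conditional survival function $S(t\mid Z)$ is nondecreasing in $Z$ for each $t$. This includes the Cox, accelerated failure time and linear transformation models. Let the censoring time $C$ be independent of $\tilde Y$ given $\mathbf X$, with $\mathrm P(C\ge t_0\mid\mathbf X)\ge\pi_0$. Its dependence on $\mathbf X$ is otherwise arbitrary. With $Y=\min(\tilde Y,C)$ and $\delta=I(\tilde Y\le C)$, take the truncated Gehan score
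$$
W=\delta_kI(Y_k<Y_i,\,Y_k\le t_0)-\delta_iI(Y_i<Y_k,\,Y_i\le t_0).
$$

To verify (1), suppose that $Z_i\ge Z_k$. Write $S_i=1-F_i=S(\cdot\mid Z_i)$ and $D=S_i-S_k\ge0$. Given the covariates and $c=\min(C_i,C_k,t_0)$, the mean of $W$ is
$$
\int_0^c(S_i\,dF_k-S_k\,dF_i)=S_i(c)D(c)+2\int_0^cD\,dF_i\ \ge\ \tfrac12\{S_i(c)^2-S_k(c)^2\}\ \ge\ 0.
$$
Since $c=t_0$ with probability at least $\pi_0^2$ and $W$ is antisymmetric, (1) holds with $g(z)=\pi_0^2S(t_0\mid z)^2/2$. No censoring weights are needed.

### 2.3 Theoretical properties

**Assumption 1.** *There is a nondecreasing function $g$ such that (1) holds for all $\mathbf x,\mathbf x'\in\mathcal X$.*

Assumption 1 allows $g$ to have jumps and flat stretches. To measure the importance of covariate $j$, let $Z^{(j)}$ be the index after $X_j$ is redrawn from its conditional distribution given $\mathbf X_{-j}$. Let $\mathcal Z=\{\mathbf x^T\boldsymbol\beta_0:\mathbf x\in\mathcal X\}$, and define
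$$
\Gamma(z,z')=\inf_{\zeta\in\mathcal Z}\{\ell(z,\zeta)+\ell(z',\zeta)\},\qquad \Delta_j=\mathrm E\,\Gamma(Z,Z^{(j)}).
$$
If $g$ has slope at least $\tau$ on $[-1,1]$, then $\Gamma(z,z')\ge\tau(z-z')^2/2$, so
$$
\Delta_j\ge\tau\sigma_j^2\beta_{0j}^2.\tag{2}
$$
Some factor like $\sigma_j^2$ is unavoidable, because a covariate cannot be distinguished from its exact copies.

**Theorem 1.** *PairScreen always retains at most $8/\epsilon$ covariates. There is an absolute constant $C_1$ such that, under Assumption 1,*
$$
\mathrm P\big[\{j:\Delta_j\ge C_1\epsilon\}\subseteq\hat{\mathcal M}\big]\ge1-1/n.
$$

Suppose that $\tau$ and $\sigma_j$ are bounded below. By (2), a coefficient of order $n^{-\kappa}$ with $\kappa<1/4$ is then retained when $\log p=o(n^{1-4\kappa})$. Unlike the size bound of Zhao and Li (2011), ours involves no measure of collinearity.

Theorem 1 applies to every pair $(g,\boldsymbol\beta_0)$ satisfying Assumption 1, so lack of identifiability can help. Suppose that $\mathcal X=\{-1,0,1\}^p$ and that $s$ coefficients are nonzero. Only finitely many weak orderings of $\{-1,0,1\}^s$ are induced by an index. We may therefore replace $\boldsymbol\beta_0$ by a vector in the unit $\ell_1$ ball that induces the same ordering and whose distinct index values differ by at least some $c_s>0$. Then $\Delta_j\ge c_s\mathrm E|g(Z)-g(Z^{(j)})|$. For such data with $s$ fixed, PairScreen finds effects of order $\epsilon$.

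## 3 Screening with a smooth link

We now consider a bounded outcome whose regression function may have some smoothness.

**Assumption 2.** *The outcome satisfies $|Y|\le1$ and $\mathrm E(Y\mid\mathbf X)=g(Z)$. For some $\tau>0$ and $\alpha\in[1,2]$, the function $g:\mathbb R\to\mathbb R$ satisfies $\tau\le g'\le1$ and $|g'(z)-g'(z')|\le|z-z'|^{\alpha-1}$.*

For $\alpha=1$ the last condition is automatic. Other upper bounds can be accommodated by rescaling $Y$. When censoring is independent of the survival time and the covariates, $Y$ may be the indicator of being at risk at $t_0$.

The idea is to stratify on a pilot fit, so that $g$ is nearly linear within strata, and then to balance the other covariates. Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with sample averages $\mathbb P_1$ and $\mathbb P_2$. Put $X_0=1$. We call the following procedure BalanceScreen.

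1. Set $\boldsymbol\Theta^{(0)}=\mathbf 0$. For $t=1,\ldots,n$:
   - (a) set $\boldsymbol\beta^{(t)}=\mathbf B(\boldsymbol\Theta^{(t-1)})$;
   - (b) let $g_t$ minimize $\mathbb P_1\{Y-g_t(\mathbf X^T\boldsymbol\beta^{(t)})\}^2$ over nondecreasing 1-Lipschitz functions;
   - (c) set $\boldsymbol\Theta^{(t)}=\boldsymbol\Theta^{(t-1)}+\mathbb P_1\mathbf X\{Y-g_t(\mathbf X^T\boldsymbol\beta^{(t)})\}$.
2. Set $\hat\mu(\mathbf x)=n^{-1}\sum_tg_t(\mathbf x^T\boldsymbol\beta^{(t)})$ and $\mathcal A=\{j:n^{-1}\sum_t|\beta_j^{(t)}|\ge\epsilon\}$.
3. For each $j\notin\mathcal A$, let $\hat\mu_j$ be $\hat\mu$ with $x_j$ set to zero, and define the stratum $D_j=\lfloor\hat\mu_j(\mathbf X)/\epsilon^{1/2}\rfloor$. Choose weights $r_i\in[-2,2]$ on the second part to maximize $\mathbb P_2(rX_j)$, subject to
$$
|\mathbb P_2\{rX_lI(D_j\in J)\}|\le8\epsilon\quad(0\le l\le p,\ l\ne j),\qquad \mathbb P_2\{rX_jI(D_j\in J)\}\ge-8\epsilon\tag{3}
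$$
for every interval $J$ of integers. Set $\hat U_j=\mathbb P_2(rY)$.
4. Retain $\mathcal A$ and the $\lfloor1/\epsilon\rfloor$ remaining covariates with the largest $|\hat U_j|$.

This requires $n$ convex quadratic programs and at most $p$ linear programs, all of polynomial size. Neither $\alpha$ nor $\tau$ is used.

**Theorem 2.** *BalanceScreen always retains at most $2/\epsilon$ covariates. There is a constant $C_2$, depending only on $\tau$, such that under Assumption 2,*
$$
\mathrm P\big[\{j:\sigma_j^2|\beta_{0j}|\ge C_2\epsilon^{\alpha/2}\}\subseteq\hat{\mathcal M}\big]\ge1-C_2/n.
$$

A coefficient of order $n^{-\kappa}$ with $\kappa<\alpha/4$ is thus retained when $\log p=o(n^{1-4\kappa/\alpha})$. At $\alpha=2$ this is the range familiar from marginal screening, now obtained for every design and without marginal signal or sparsity.

## 4 Limits of screening

### 4.1 Unrestricted procedures

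When $\alpha<2$, the data contain more information than Theorem 2 extracts.

**Theorem 3.** *(a) There are an absolute constant $C_3$ and a procedure, depending on $\tau$, with the following property under Assumption 2. With probability at least $1-C_3/n$,*
$$
\{j:\tau\sigma_j^2|\beta_{0j}|\ge C_3\epsilon\}\subseteq\hat{\mathcal M}\subseteq\{j:|\beta_{0j}|\ge\epsilon\}.
$$
*(b) Let the covariates be independent random signs, and consider any procedure that retains at most $p^{1/2}$ of them. There is a $j$ that is retained with probability at most $p^{-1/8}$ under the model $Y\in\{-1,1\}$, $\mathrm E(Y\mid\mathbf X)=(\log p/n)^{1/2}X_j/2$.*

For $p\ge n^2$, the statistical threshold is therefore of order $\epsilon$ for every $\alpha$. The procedure in part (a) balances all candidate regression functions at once, which amounts to an exhaustive search.

### 4.2 Procedures based on estimating equations

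The analysis of Zhao and Li (2011) uses one property of a bounded U-statistic: it lies within order $\epsilon$ of its mean. This suggests a version of the statistical query model of Kearns (1998).

An *evaluation* specifies a kernel $h$ of $m$ observations with $|h|\le1$. A *valid answer* is any number within $\epsilon$ of $\mathrm E\,h$. An *estimating equation procedure* is a deterministic rule that makes evaluations, each of which may depend on earlier answers, and then discards at least one covariate. This covers screening at zero and boosting, for any bounded estimating equations.

Let $\mathrm P_0$ be the uniform distribution of $(\mathbf X,Y)$ on $\{-1,1\}^{p+1}$. Let $\mathcal P_j(\alpha,b)$ be the set of distributions on this cube such that

- Assumption 2 holds with smoothness $\alpha$ and $\tau=1/4$;
- the covariates are pairwise independent with mean zero;
- $\sigma_j^2\ge3/4$ and $\beta_{0j}\ge b$.

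**Theorem 4.** *Let $\alpha\in[1,2]$ and $p\ge n^2$.*

*(a) For every $m$ and $A>0$ there is a $c>0$ such that the following holds for all large $n$. For every estimating equation procedure that makes at most $p^A$ evaluations, there are a $j$, a distribution in $\mathcal P_j(\alpha,c\epsilon^{\alpha/2})$, and valid answers for that distribution, on which the procedure discards $j$.*

*(b) There are absolute constants $c,C>0$ such that the following holds when $n$ is large and $\epsilon\log n\le1/16$. For each $j$ there is a finite family $\{\mathrm P_S\}\subseteq\mathcal P_j\{\alpha,c(\epsilon/\log n)^{\alpha/2}\}$ such that every U-statistic $U$ of order at most $1/(8\epsilon)$, with any kernel, satisfies*
$$
\operatorname*{avg}_S|\mathrm E_SU-\mathrm E_0U|\le Cp^{-1/8}\{\mathrm{var}_0(U)\}^{1/2}.
$$

Part (a) matches Theorem 2 up to a constant. With $\alpha=1$ it also matches the threshold given by Theorem 1 and (2). Part (b) involves no adversarial answers. It shows that, a logarithmic factor below the threshold, even a U-statistic of order comparable to $(n/\log p)^{1/2}$ has a mean that moves by a vanishing fraction of its null standard deviation.

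In the hard models, the index contains about $1/\epsilon$ small coefficients, each too weak to be located. Their combined contribution has standard deviation about $\epsilon^{1/2}$. On that scale the link can bend by $\epsilon^{\alpha/2}$. The important covariate is correlated with the bend in a way that exactly cancels its marginal effect.

## 5 Discussion

We have shown that model-free screening can be iterated, and that it then needs neither marginal signal nor a special design. The exponent attained in polynomial time is $\alpha/4$, whereas the statistical exponent is $1/2$. The two agree when the link has a Lipschitz derivative.

Theorem 4 concerns two restricted classes of procedures. Such bounds are standard evidence of computational hardness, but they do not exclude every polynomial-time algorithm. Our own procedures use sorting and optimization, and are not formally members of these classes. The hard models also have many small coefficients, so better thresholds are possible under strong sparsity, as in the example after Theorem 1 and in Dai et al. (2022).

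We have not optimized constants or studied the procedures numerically. In particular, PairScreen uses only a fixed fraction of the outcomes. We do not know whether Theorems 2 and 3(a) extend to covariate-dependent censoring.

## Appendix A: Proof of Theorem 1

In the appendices, $C$ denotes a constant that may change from line to line. It is absolute, except that in Appendix B, outside Lemma 3, it may depend on $\tau$. We begin with the standard regret bound for exponentiated gradient updates.

**Lemma 1.** *Let $\boldsymbol\Theta^{(t)}=\sum_{u\le t}\mathbf G_u$ with $\|\mathbf G_u\|_\infty\le2$, and let $\boldsymbol\beta^{(t)}=\mathbf B(\boldsymbol\Theta^{(t-1)})$. Then $\sum_{t\le T}(\boldsymbol\beta_0-\boldsymbol\beta^{(t)})^T\mathbf G_t\le\epsilon(n+4T)$.*

*Proof.* Put $\Phi_t=\sum_j\cosh(\epsilon\Theta_j^{(t)})$. For $|u|\le1$ we have $\cosh(a+u)\le(1+u^2)\cosh a+u\sinh a$. Hence $\Phi_t\le\Phi_{t-1}\exp(4\epsilon^2+\epsilon\mathbf G_t^T\boldsymbol\beta^{(t)})$. Also $\Phi_0=p$ and $2\Phi_T\ge\exp(\epsilon\boldsymbol\beta_0^T\boldsymbol\Theta^{(T)})$. Take logarithms and use $\log(2p)\le n\epsilon^2$. ∎

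The main difficulty is that the covariates of the unused subjects are inspected at every step. We therefore track exactly what has been learned about them.

Call $(\mathbf X_i,\xi_i)$ the position of subject $i$, and let $Q$ be its law. Let $\mathcal F_t$ be generated by the labels, positions and outcomes of the first $t$ pairs, and let $\mathrm E_t$ denote expectation given $\mathcal F_t$. Let $H_t$ be the set of positions $(\mathbf x,\xi)$ for which $\mathbf x^T\boldsymbol\beta^{(t)}+\epsilon\xi$ lies in the open cyclic arc from $V_i$ to $V_k$ at step $t$. Let $A_t$ be the complement of $H_1\cup\cdots\cup H_t$.

**Lemma 2.** *(a) Given $\mathcal F_t$, the unused subjects are independent. Their positions have law $Q(\cdot\mid A_t)$, and the law of an outcome given the position is unchanged.*

*(b) For any fixed function $f$ with values in $[0,1]$, with probability at least $1-e^{-\Lambda}$,*
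$$
\int_{A_T^c}f\,dQ\le\tfrac18\int f\,dQ+4\epsilon^2.
$$

*Proof.* (a) We use induction on $t$. The label $i$ is chosen independently of the data. Given the data of $i$, the cyclic distances from $V_i$ forward to the other unused subjects are independent and identically distributed. They are continuous because of the jitter, and subject $k$ attains their minimum. Given its label and data, the other subjects are independent and are conditioned only to lie outside $H_t$.

(b) Let $M\ge n/2$ be the number of unused subjects at step $t$. Put $R_t=\int_{H_t\cap A_{t-1}}f\,dQ$, so that $R_t\le Q(H_t\mid A_{t-1})$. The $M$ values $V_i$ cut the circle into $M$ arcs, and step 2(b) picks one uniformly.

By part (a), the $Q(\cdot\mid A_{t-1})$-mass $\beta^*$ of the arc containing a fixed position has the $\mathrm{Beta}(2,M-1)$ law. Its $d$th moment is at most $(d+1)!/M^d$. For $\lambda=n/4\le M/2$, it follows that $\mathrm E\exp(\lambda\beta^*)\le(1-\lambda/M)^{-2}\le4$. Using $e^u-1\le ue^u$ and Fubini's theorem,
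$$
\mathrm E_{t-1}e^{\lambda R_t}\le1+\lambda\,\mathrm E_{t-1}\{R_te^{\lambda Q(H_t\mid A_{t-1})}\}\le1+\frac{4\lambda}{M}\int f\,dQ\le\exp\Big(2\int f\,dQ\Big).
$$
Markov's inequality gives $\lambda\sum_tR_t\le2T\int f\,dQ+\Lambda$ with probability at least $1-e^{-\Lambda}$. Finally, $T\le n/64$. ∎

We now prove the theorem. The size bound follows from $\|\boldsymbol\beta^{(t)}\|_1\le1$.

*Matched subjects have similar true indices.* Let $\mathbf G_t$ be the update at step $t$, and put $\Sigma_t=\mathrm E_{t-1}\ell(Z_i,Z_k)\ge0$. Assumption 1 and Lemma 2(a) give $\mathrm E_{t-1}(\mathbf G_t^T\boldsymbol\beta_0)\ge\Sigma_t$.

The sum of $|V_i-V_k|$ over the $M$ possible pairs is twice the range of the $V_i$, so it is at most 5. Hence $\mathrm E_{t-1}|\mathbf G_t^T\boldsymbol\beta^{(t)}|\le10/n+\epsilon$. Since $|(\boldsymbol\beta_0-\boldsymbol\beta^{(t)})^T\mathbf G_t|\le4$ and $T\ge n/128$, Lemma 1 and Azuma's inequality show that, with probability at least $1-e^{-\Lambda}$,
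$$
T^{-1}\sum_t\Sigma_t\le C\epsilon.\tag{4}
$$

*An ignored covariate spoils the matching.* Put $f_j(\mathbf x)=\mathrm E\{\Gamma(Z,Z^{(j)})\mid\mathbf X=\mathbf x\}$. Then $\int f_j\,dQ=\Delta_j$. Also $0\le f_j\le2$, because $\Gamma\le\ell\le2$ on $\mathcal Z^2$. Apply Lemma 2(b) to each $f_j/2$. With probability at least $1-pe^{-\Lambda}$,
$$
\int_{A_T^c}f_j\,dQ\le\Delta_j/8+8\epsilon^2\quad\text{for all }j.\tag{5}
$$

Fix a step with $|\beta_j^{(t)}|\le\epsilon/4$. Condition on $\mathcal F_{t-1}$, the label $i$, and the positions of the other unused subjects. Then $Z_k=\zeta(V_i)$ for some function $\zeta$ with values in $\mathcal Z$. The position of $i$ has law $Q(\cdot\mid A_{t-1})$, so the conditional mean of $\ell(Z_i,Z_k)$ is at least $\int_{A_{t-1}}\ell\{Z,\zeta(V)\}\,dQ$.

For $u\in[1/4,3/4]$, the jitter $\xi=u-\beta_j^{(t)}X_j/\epsilon$ lies in $[0,1]$, and it makes $V$ a function of $(\mathbf X_{-j},u)$ alone. Let $I_u$ indicate that the resulting position lies in $A_{t-1}$, and let $I_u'$ be the same indicator after $X_j$ is redrawn. The two draws are exchangeable and share the same $V$. Therefore
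$$
\begin{aligned}
\int_{A_{t-1}}\ell\{Z,\zeta(V)\}\,dQ
&\ge\frac12\int_{1/4}^{3/4}\mathrm E\big[I_u\,\ell\{Z,\zeta(V)\}+I_u'\,\ell\{Z^{(j)},\zeta(V)\}\big]\,du\\
&\ge\frac12\int_{1/4}^{3/4}\mathrm E\big[\Gamma(Z,Z^{(j)})\{1-(1-I_u)-(1-I_u')\}\big]\,du\\
&\ge\frac{\Delta_j}4-\int_{A_{t-1}^c}f_j\,dQ.
\end{aligned}
$$
The last bound does not depend on $\zeta$, so it is a lower bound for $\Sigma_t$. On the event (5), we obtain $\Sigma_t\ge\Delta_j/8-8\epsilon^2$.

If $j\notin\hat{\mathcal M}$, then at least half of the steps have $|\beta_j^{(t)}|\le\epsilon/4$. Then (4) gives $\Delta_j/16-4\epsilon^2\le C\epsilon$, so $\Delta_j<C_1\epsilon$ for a suitable $C_1$. The total failure probability is at most $(p+1)e^{-\Lambda}\le1/n$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 3.** *Let $\mathbb P$ be the average over $N\ge n/3$ observations, and let $R$ be a fixed function of an observation with $|R|\le1$. With probability at least $1-e^{-\Lambda}$,*
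$$
|(\mathbb P-\mathrm E)\{R\,\phi(\mathbf X^T\boldsymbol\beta)\}|\le C\epsilon
$$
*for all $\|\boldsymbol\beta\|_1\le1$ and all 1-Lipschitz $\phi:[-1,1]\to[-1,1]$.*

*Proof.* By symmetrization and the bounded differences inequality, it suffices to bound the expected supremum of $|N^{-1/2}\sum_ie_iR_i\phi(\mathbf X_i^T\boldsymbol\beta)|$ by $C\Lambda^{1/2}$. Here the data are fixed and the $e_i$ are random signs. The process has sub-Gaussian increments for the sum of the metrics $\|\phi-\phi'\|_\infty$ and $[\mathbb P\{\mathbf X^T(\boldsymbol\beta-\boldsymbol\beta')\}^2]^{1/2}$.

We use three facts about the functional $\gamma_2$, each valid up to an absolute constant (Talagrand, 2014, Chapter 2). It bounds the expected supremum of a sub-Gaussian process. It is bounded by Dudley's entropy integral. For a Euclidean metric, it is bounded by the Gaussian width.

Taking products of nets shows that $\gamma_2$ of our index set is at most a constant times the sum of its values on the two factors. The Lipschitz class has metric entropy at most $C/u$ at radius $u$, so it contributes a constant. The $\ell_1$ ball has Gaussian width at most $\{2\log(2p)\}^{1/2}$. ∎

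The size bound in the theorem is immediate. The proof of the inclusion has three parts.

*The pilot fit.* This part adapts the argument of Kakade et al. (2011). The fitted values of $g_t$ average to $\mathbb P_1Y$, so $|g_t|\le3$ on $[-1,1]$. Their residual mean square is at most 1, so the updates $\mathbf G_t$ satisfy $\|\mathbf G_t\|_\infty\le1$.

Put $V=\mathbf X^T\boldsymbol\beta^{(t)}$ and $\phi_t=g^{-1}\circ g_t$. Since $|g(0)|\le2$, the function $\phi_t$ is bounded by $5/\tau$ on $[-1,1]$, and it is $(1/\tau)$-Lipschitz. The slopes of $g^{-1}$ lie in $[1,1/\tau]$. It follows that $g_t(v)+\tau\{v-\phi_t(v)\}$ is nondecreasing and 1-Lipschitz. Optimality of $g_t$ in this convex class gives $\mathbb P_1\{Y-g_t(V)\}\{V-\phi_t(V)\}\le0$. Hence
$$
\begin{aligned}
(\boldsymbol\beta_0-\boldsymbol\beta^{(t)})^T\mathbf G_t&\ge\mathbb P_1\{Y-g_t(V)\}\{Z-\phi_t(V)\}\\
&\ge\mathrm E\{g(Z)-g_t(V)\}\{Z-\phi_t(V)\}-C\epsilon\\
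&\ge\mathrm E\{g(Z)-g_t(V)\}^2-C\epsilon.
\end{aligned}
$$
Expectations here are over a new observation. The second line holds for all $t$ with probability at least $1-C/n$, by Lemma 3 with $R=YZ$, $Y$, $Z$ and $1$.

Lemma 1 and Jensen's inequality now give $\mathrm E\{g(Z)-\hat\mu\}^2\le C\epsilon$. For $j\notin\mathcal A$ we have $|\hat\mu_j-\hat\mu|\le\epsilon$. Writing $z_d=g^{-1}(d\epsilon^{1/2})$, we obtain
$$
\mathrm E(Z-z_{D_j})^2\le C\epsilon.\tag{6}
$$
From now on we condition on a first part of the sample for which (6) holds.

*The weights.* There are at most $8\epsilon^{-1/2}$ strata, and $D_j$ depends only on $\mathbf X_{-j}$. Consider $r^*=X_j-\mathrm E(X_j\mid\mathbf X_{-j})$. It satisfies

- $\mathrm E\{r^*X_lI(D_j\in J)\}=0$ for $l\ne j$;
- $\mathrm E\{r^*X_jI(D_j\in J)\}\ge0$;
- $\mathrm E(r^*X_j)=\sigma_j^2$.

By Hoeffding's inequality, each sample version deviates by more than $8\epsilon$ with probability at most $2e^{-4\Lambda}$. A union bound shows that, with probability at least $1-C/n$, the weights $r^*$ are feasible for every $j\notin\mathcal A$, and the chosen weights satisfy $\mathbb P_2(rX_j)\ge\sigma_j^2-8\epsilon$.

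*The statistic.* Put $a_d=g'(z_d)$ and $c_d=g(z_d)-a_dz_d$. Assumption 2 gives
$$
g(Z)=c_{D_j}+a_{D_j}Z+e_j,\qquad |e_j|\le|Z-z_{D_j}|^\alpha\le C.
$$
By (6) and Jensen's inequality, $\mathrm E|e_j|\le C\epsilon^{\alpha/2}$. The weights do not involve the outcomes in the second part. Two more applications of Hoeffding's inequality therefore show that, with probability at least $1-C/n$,
$$
\mathbb P_2|e_j|\le C\epsilon^{\alpha/2},\qquad |\mathbb P_2[r\{Y-g(Z)\}]|\le C\epsilon\qquad\text{for all }j\notin\mathcal A.
$$

The $z_d$ are bounded and $|z_{d+1}-z_d|\le\epsilon^{1/2}/\tau$. So consecutive $a_d$, and consecutive $c_d$, differ by at most $C\epsilon^{(\alpha-1)/2}$. The sequences $a_d$, $c_d$ and $a_d-\tau$, padded with zeros at both ends, thus have total variation at most $C\epsilon^{\alpha/2-1}$.

Decomposing into level sets writes each sequence as a combination of interval indicators with total absolute weight at most $C\epsilon^{\alpha/2-1}$. For $a_d-\tau\ge0$ the weights are nonnegative. Then (3) and $\|\boldsymbol\beta_0\|_1\le1$ give
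$$
|\hat U_j-\beta_{0j}\mathbb P_2(rX_ja_{D_j})|\le C\epsilon^{\alpha/2},\qquad \mathbb P_2(rX_ja_{D_j})\ge\tau\sigma_j^2-C\epsilon^{\alpha/2}.
$$
Since $|rX_ja_{D_j}|\le2$, we conclude that
$$
\tau\sigma_j^2|\beta_{0j}|-C\epsilon^{\alpha/2}\le|\hat U_j|\le2|\beta_{0j}|+C\epsilon^{\alpha/2}\qquad\text{for all }j\notin\mathcal A.
$$

Suppose that $j\notin\mathcal A$ and $\tau\sigma_j^2|\beta_{0j}|\ge(2C+2)\epsilon^{\alpha/2}$. Then every $l\notin\mathcal A$ with $|\hat U_l|\ge|\hat U_j|$ has $|\beta_{0l}|\ge\epsilon$. There are at most $1/\epsilon$ such $l$, including $j$ itself, so $j$ is retained. ∎

## Appendix C: Proof of Theorem 3

(a) Let $\mathcal H$ consist of the pairs $(\phi,\boldsymbol\beta)$ such that $\|\boldsymbol\beta\|_1\le1$ and $\phi:[-1,1]\to[-3,3]$ has all its slopes in $[\tau,1]$. It contains $(g,\boldsymbol\beta_0)$. Let $\mathbb P$ be the average over the whole sample. For each $j$, maximize $v\in[0,1]$ over weights $r_i\in[-2,2]$, subject to
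$$
v|\beta_j|-C_0\epsilon\le|\mathbb P\{r\phi(\mathbf X^T\boldsymbol\beta)\}|\le|\beta_j|+C_0\epsilon\quad\text{for all }(\phi,\boldsymbol\beta)\in\mathcal H.
$$
The feasible set is compact and contains zero. Retain $j$ if $|\mathbb P(rY)|\ge(C_0+9)\epsilon$.

Let $r^*=X_j-\mathrm E(X_j\mid\mathbf X_{-j})$, and let $\mathbf X'$ be $\mathbf X$ with $X_j$ redrawn given $\mathbf X_{-j}$. Then
$$
\mathrm E\{r^*\phi(\mathbf X^T\boldsymbol\beta)\}=\tfrac12\mathrm E\big[(X_j-X_j')\{\phi(\mathbf X^T\boldsymbol\beta)-\phi(\mathbf X'^T\boldsymbol\beta)\}\big].
$$
The absolute value of this lies between $\tau\sigma_j^2|\beta_j|$ and $|\beta_j|$. By Lemma 3, we can choose the absolute constant $C_0$ so that $r^*$ is feasible with $v=\tau\sigma_j^2$, for every $j$, with probability at least $1-pe^{-\Lambda}$.

The chosen weights depend only on the covariates. Hoeffding's inequality gives $|\mathbb P[r\{Y-g(Z)\}]|\le8\epsilon$ for every $j$, with probability at least $1-2pe^{-8\Lambda}$. On both events,
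$$
\tau\sigma_j^2|\beta_{0j}|-(C_0+8)\epsilon\le|\mathbb P(rY)|\le|\beta_{0j}|+(C_0+8)\epsilon.
$$
This proves both inclusions with $C_3=2C_0+17$.

(b) Put $b=(\log p/n)^{1/2}$. The $j$th model $\mathrm P_j$ has density $1+bx_jy/2$ with respect to $\mathrm P_0$. By the Cauchy–Schwarz inequality,
$$
p^{-1}\sum_j\mathrm P_j(j\in\hat{\mathcal M})\le\{(1+b^2/4)^n\,p^{-1}\mathrm E_0|\hat{\mathcal M}|\}^{1/2}\le p^{-1/8}.\qquad∎
$$

## Appendix D: Proof of Theorem 4

*The models.* Fix $j$, a number $\Omega\ge1$, and an integer $s\ge4\Omega$ with $s^2\le n/2$. Put
$$
\theta=(\Omega/s)^{1/2}\le\tfrac12,\qquad \omega=2s\theta,\qquad a=\omega^{-\alpha}/4,\qquad b=a/20,\qquad \mu=\cos^s\theta.
$$
Let the covariates other than $X_j$ be independent random signs. For a set $S$ of $s$ of them, write
$$
N=\sum_{l\in S}X_l,\qquad \psi=\cos(\theta N)-\mu.
$$
Then $\psi$ is an even function of these covariates and has mean zero. Since $\cos\theta\le e^{-\theta^2/2}$,
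$$
\mathrm E\psi^2=\tfrac12\{1+\cos^s(2\theta)\}-\mu^2\ge\tfrac12-e^{-1}.
$$
Let $a_1=a\cos(\omega b)$, $a_2=a\sin(\omega b)$ and $\rho=b/(2a_1\mathrm E\psi^2)$. Since $\omega\ge4$ and $\omega b\le1/80$, we have $0<\rho<1/4$.

Define $\mathrm P_S$ by $\mathrm E(X_j\mid\mathbf X_{-j})=-\rho\psi$ and $\mathrm E(Y\mid\mathbf X)=g(Z)$, where
$$
Z=N/(2s)+bX_j,\qquad g(z)=z/2+a\cos(\omega z)-a_1\mu.
$$
Here $\|\boldsymbol\beta_0\|_1\le1$, $|g(Z)|\le1$ and $1/4\le g'\le3/4$. Moreover,
$$
|g'(z)-g'(z')|\le a\omega\min(2,\omega|z-z'|)\le|z-z'|^{\alpha-1}.
$$
The covariates are pairwise independent with mean zero because $\psi$ is even and centered. Also $\sigma_j^2\ge3/4$, because $|\rho\psi|\le1/2$. Thus
$$
\mathrm P_S\in\mathcal P_j(\alpha,b),\qquad b=(4\Omega s)^{-\alpha/2}/80.\tag{7}
$$

*Their correlations.* We have $g(Z)=G_0+X_jG_1$, where $G_0=N/(4s)+a_1\psi$ and $G_1=b/2-a_2\sin(\theta N)$. The density of $\mathrm P_S$ with respect to $\mathrm P_0$ is therefore
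$$
L_S=(1-\rho X_j\psi)\{1+Yg(Z)\}=1+X_jF_1+YF_2+X_jYF_3,
$$
where
$$
F_1=-\rho\psi,\qquad F_2=G_0-\rho\psi G_1,\qquad F_3=G_1-\rho\psi G_0.
$$
All three functions have mean zero. For $F_2$ this follows from parity, and for $F_3$ from parity and the choice of $\rho$.

Let $F$ be a symmetric function of $s$ random signs, and let $K_F(q)$ be the second moment of its conditional mean given $q$ of them. If $\nu_d$ is the sum of its squared Fourier–Walsh coefficients of degree $d$, then
$$
K_F(q)=\sum_d\nu_d\binom qd\Big/\binom sd\le\sum_d\nu_d(q/s)^d.
$$
When $|S\cap S'|=q$, orthogonality of $X_j$, $Y$ and $X_jY$ under $\mathrm P_0$ gives
$$
K(q):=\mathrm E_0\{(L_S-1)(L_{S'}-1)\}=K_{F_1}(q)+K_{F_2}(q)+K_{F_3}(q).
$$
Since $L_S\le3$, we have $0\le K(q)\le2$. The function $F_1$ is bounded by 1 and has no terms of degree 0 or 1. The functions $F_2$ and $F_3$ have no term of degree 0, and their second moments are at most $C/s$ because $a\le s^{-1/2}$. Hence
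$$
K(q)\le Cq^2/s^2.\tag{8}
$$

We need a second bound when $q\le s/2$. The functions $F_1$, $F_2-N/(4s)$ and $F_3$ are linear combinations, with bounded coefficients, of a constant and
$$
e^{\pm\mathrm i\theta N},\qquad e^{\pm2\mathrm i\theta N},\qquad (N/s)e^{\pm\mathrm i\theta N},\qquad \mu N/s.
$$
Given $q$ of the signs, each displayed function has conditional mean of modulus at most $\cos^{s-q-1}\theta\le2e^{-\Omega/4}$. The three combinations have mean zero, so their constant terms are also at most $Ce^{-\Omega/4}$ in modulus. Since $K_{N/(4s)}(q)=q/(16s^2)$,
$$
K(q)\le q/(8s^2)+Ce^{-\Omega/2}\qquad(q\le s/2).\tag{9}
$$

Finally, for fixed $S$ and uniformly random $S'$, the conditions $s^2\le n/2$ and $p\ge n^2$ give
$$
\mathrm P(|S\cap S'|\ge q)\le\{s^2/(p-1)\}^q\le p^{-q/2}.\tag{10}
$$

*Part (a).* Take $\Omega=1$, $q_0=\lceil2A\rceil+2$ and $s=\lceil C'/\epsilon\rceil$. By (8), we can choose $C'\ge2$, depending on $m$ and $A$, so that $\{1+K(q)\}^m-1\le\epsilon^2/2$ for all $q<q_0$. For large $n$ we have $s^2\le n/2$, and (7) gives $b\ge c\epsilon^{\alpha/2}$.

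Answer every evaluation $h$ with $\mathrm E_0h$. This fixes at most $p^A$ kernels and a discarded covariate $j$. For one of these kernels, let $\pi$ be the fraction of sets $S$ with $|\mathrm E_Sh-\mathrm E_0h|>\epsilon$. Let $e_S$ be the sign of the difference for those sets, and zero otherwise. By the Cauchy–Schwarz inequality and (10),
$$
\pi^2\epsilon^2\le\mathrm E_0\Big\{\operatorname*{avg}_Se_S(L_S^{\otimes m}-1)\Big\}^2\le\pi^2\epsilon^2/2+\pi\,3^mp^{-q_0/2}.
$$
As $\epsilon^{-2}\le n\le p^{1/2}$, this gives $\pi\le2\cdot3^mp^{-A-1/2}$, which is less than $p^{-A}$ for large $n$. By a union bound, there is an $S$ for which all the answers are valid. Under this $\mathrm P_S$ the procedure discards $j$.

*Part (b).* Take $s=\lceil1/\epsilon\rceil$ and $\Omega=4\log n$. Then $s\ge4\Omega$, and $s^2\le n/2$ for large $n$. By (7), $b\ge c(\epsilon/\log n)^{\alpha/2}$.

Expand the likelihood ratio of the sample as
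$$
\prod_{i=1}^nL_S(\mathbf X_i,Y_i)=\sum_{J\subseteq\{1,\ldots,n\}}\ \prod_{i\in J}\{L_S(\mathbf X_i,Y_i)-1\}.
$$
Under $\mathrm P_0$, terms with different $J$ are orthogonal, even for different sets $S$. A U-statistic $U$ of order $m\le s/8$ is orthogonal to the terms with $|J|>m$. Inserting signs as in part (a) and using $K\ge0$, we obtain
$$
\Big(\operatorname*{avg}_S|\mathrm E_SU-\mathrm E_0U|\Big)^2\le\mathrm{var}_0(U)\ \operatorname*{avg}_{S,S'}\sum_{d=1}^m\binom ndK(|S\cap S'|)^d.
$$

We split the last average according to $q=|S\cap S'|$.

- If $q=0$, the inner sum is zero by (8).
- If $1\le q\le s/2$, the inner sum is at most $e^{nK(q)}\le Cp^{q/4}$, by (9) and $n/s^2\le\Lambda\le2\log p$. By (10), these values of $q$ contribute at most $Cp^{-1/4}$.
- If $q>s/2$, the inner sum is at most $e(2n)^m\le ep^{s/8}$. By (10), these values contribute at most $ep^{-s/8}$.

The average is therefore at most $Cp^{-1/4}$, and taking square roots completes the proof. ∎
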